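# Flops, Fads and Classics: Sharp Thresholds for Novel Alternatives Under Adaptive Sampling and Proportional Imitation

Claude

*Autonomous unpublished manuscript*

Running Head: Information Sampling and Fads

## ABSTRACT

Many new products and practices spread and are then abandoned. I determine when this happens in a continuum of learners who face bounded payoffs, update by the delta rule and choose by a logistic rule. They attend to each alternative in proportion to its popularity plus a small baseline. Two explicit numbers, one above and one below its mean payoff, decide the fate of a noisy entrant to a settled market. Apart from one boundary case, the first decides whether it catches on. The second decides whether it lasts. Both are compared with the same benchmark, and when that benchmark lies between them the entrant becomes a fad. If the market leaders' worst payoff exceeds the second number, the boom occupies a bounded number of periods, and an old copy of the entrant stays obscure throughout. Finally, when baseline attention is given only at entry, a sufficiently fast stream of fads drives a riskless incumbent to extinction, even if each fad pays less on average.

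Keywords: Fads, Diffusion, Learning, Novelty, Information Sampling.

## INTRODUCTION

Why do so many things catch on and so few last? Most formal answers are of two kinds. In the first, an item loses its appeal: users get bored (Das Sarma, Gollapudi, Panigrahy, & Zhang, 2010), copy new tastes (Acerbi, Ghirlanda, & Enquist, 2012), or quit at an assumed rate (Krapivsky, Redner, & Volovik, 2011). In the second, people draw fragile inferences from the choices or successes of others (Bikhchandani, Hirshleifer, & Welch, 1992; Strang & Macy, 2001; Huang, 2022).

Le Mens, Kareev and Avrahami (2016) suggested another answer. People seldom return to alternatives that disappointed them, so unlucky impressions go uncorrected (Denrell, 2005). A new alternative has not yet accumulated such impressions. The authors analyzed the resulting advantage for a single learner. They conjectured that, together with imitation, it could launch trends and then end them, and they left the collective model open.

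Later theorems on sampling bias concern a single learner (Shin, Ramdas, & Rinaldo, 2019; Denrell, 2024) or the effect of popularity on beliefs about a fixed set of alternatives (Denrell & Le Mens, 2017). Popularity-weighted logistic choice has been studied by Caplin, Leahy and Matějka (2015) and Mercure (2018), without estimates that are revised through noisy personal experience. To my knowledge, none of this work says which entrants adaptive sampling turns into fads.

This paper answers that question for the delta-rule model of Le Mens et al. with proportional imitation. The result covers any number of alternatives, any bounded payoff distributions, and any positive learning rate and choice sensitivity. To catch on, an entrant must pass a test that rewards payoff noise. To last, it must pass a test that penalizes noise. Fads pass the first test and fail the second.

I first analyze a single entrant and then a stream of entrants. The proofs follow the references.

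## THE POPULATION MODEL – A SINGLE ENTRANT

A continuum of people choose among $K\ge1$ old alternatives in periods $t=1,2,\dots$ A new alternative, Alt. $N$, enters in period $\tau$. Let $Q_k(t)$ be a randomly selected person's quality estimate for Alt. $k$ at the start of period $t$. Let $x_k(t)$ be the share of people who chose it in the previous period.

### Model [METHODS]

**Payoff Distributions**

Alt. $k$ pays a bounded random amount $X_k$ whose distribution never changes. Draws are independent across people, alternatives and periods. The payoff $X_N$ has positive variance.

**Initial Quality Estimates**

The old alternatives start with arbitrary shares, and with arbitrary estimates within their payoff ranges. At entry, each person's estimate for Alt. $N$ is an independent draw of $X_N$, and $x_N(\tau)=0$.

**Estimate Updating**

A person who chooses Alt. $k$ replaces $Q_k$ by $(1-b)Q_k+bX_k$, where $0<b\le1$. Her other estimates are unchanged.

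**Sampling Rule**

An available alternative receives attention weight $w_k(t)=\varepsilon+x_k(t)$. As in Bass (1969), this is a baseline $\varepsilon>0$ plus an imitation term. With sensitivity $s>0$, a person chooses Alt. $k$ with probability

$$p_k=\frac{w_k(t)e^{sQ_k(t)}}{Z_t},\qquad Z_t=\sum_j w_j(t)e^{sQ_j(t)}.$$

Shares evolve by $x_k(t+1)=E[p_k]$. Equal weights would give the model that Le Mens et al. fitted to their experiment.

### Main Formal Results [RESULTS]

Let $Y_k=\sum_{i\ge0}b(1-b)^iX_{k,i}$, where the $X_{k,i}$ are independent copies of $X_k$. This has the long-run distribution of the estimate of someone who always chooses Alt. $k$. Define the *entry value* and the *lasting value* by

$$U_k=\frac1s\log E\,e^{sX_k},\qquad V_k=-\frac1s\log E\,e^{-sY_k}.$$

By Jensen's inequality, $V_N<E X_N<U_N$.

Let $V^*$ be the highest lasting value among the old alternatives. Call those that attain it *leaders*, and the other old alternatives *followers*. The market is *settled* at $\tau$ if $\tau\ge1+\varepsilon^{-2}$ and every follower satisfies

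$$x_k(t)\le \frac{2\varepsilon}{e^{s(V^*-V_k)}-1}\qquad\text{for }\tau-\varepsilon^{-2}\le t\le\tau .$$

Corollary 8 below shows that this holds for every sufficiently late $\tau$.

**Theorem 1:** *There are constants $\delta,C,\varepsilon_0>0$, depending only on $s$, $b$ and the payoff distributions, such that the following holds for $\varepsilon<\varepsilon_0$.*

*(a) Flop. If $U_N<V^*$ and the market is settled at $\tau$, then $x_N(t)\le C\varepsilon$ for all $t\ge\tau$.*

*(b) Fad. If $V_N<V^*<U_N$, then, for any $\tau$,*

$$x_N(t)\ge\delta\ \text{ for some }t\le\tau+C\log(1/\varepsilon),\qquad\text{but}\qquad \lim_{t\to\infty}x_N(t)\le C\varepsilon .$$

*(c) Classic. If $V^*\le V_N$, then, for any $\tau$, Alt. $N$ reaches share $\delta$ as in (b). Its limiting share is at least $1/n^*-C\varepsilon$, where $n^*$ counts the alternatives, including Alt. $N$, with the highest lasting value.*

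The level $\delta$ does not depend on $\varepsilon$. A fad therefore becomes popular however little attention it receives at first. Under one further condition, its time in fashion is also bounded independently of $\varepsilon$.

**Theorem 2:** *Suppose that the market is settled at $\tau$ and that $V_N$ is below the lowest possible payoff of every leader. For each $\delta>0$ there is a $C$ such that, for all sufficiently small $\varepsilon$:*

*(a) Alt. $N$ has share at least $\delta$ in at most $C$ periods;*

*(b) every follower has share at most $C\varepsilon$ in all periods $t\ge\tau$.*

The two thresholds also explain why lasting success becomes rare.

**Corollary 3:** *Let the $n$th alternative to appear pay $a_n+\xi$. The qualities $a_n$ are independent draws from one bounded continuous distribution, and the noise $\xi$ has a fixed bounded distribution with positive variance. The $n$th alternative meets the condition for a classic with probability $1/n$. The probability that it meets the condition for a fad tends to a positive limit.*

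**Proof:** The gap $\Delta=U_n-V_n>0$ is the same for all $n$. The condition for a classic is that $a_n$ is the largest of $n$ draws. The running maximum converges to the top $\bar a$ of the support. The probability of the fad condition therefore tends to $P[a_1>\bar a-\Delta]>0$. *QED.*

Fads do not require exactly proportional imitation. Let $g$ be concave and continuously differentiable on $[0,1]$, with $g(0)=0$, $g'(0)=1$ and $g'(1)>0$. Call a vector $z$ of old shares a *rest point* if $z_k$ is proportional to $g(z_k)e^{sV_k}$. Let $e^{s\theta}$ be the maximum of $\sum_k g(z_k)e^{sV_k}$ over rest points.

**Proposition 4:** *With weights $w_k=\varepsilon+g(x_k)$, Theorem 1(b) holds with $\theta$ in place of $V^*$ and $\limsup$ in place of $\lim$.*

### Discussion

While the leaders dominate, imitation multiplies the share of a rare alternative by about $E[e^{sQ_k(t)}]/e^{sV^*}$ per period. At entry the numerator is $e^{sU_N}$. It is high because people with lucky first impressions count heavily. These people are also the first to try the entrant and have their impressions corrected, whereas the unlucky keep theirs. For an alternative that stays rare, the numerator eventually falls to about $e^{sV_k}$. A fad uses up favorable errors much as an epidemic uses up susceptible people (Kermack & McKendrick, 1927).

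Selective feedback is what produces the decline. Suppose that there is one old alternative, that $b=1$, and that everyone sees fresh payoffs of both alternatives in every period. Then $x_N(t+1)$ is a fixed increasing function of $x_N(t)$. Starting from zero, the entrant's share never falls.

Table 1 applies the results to the task of Le Mens et al., with the estimates $s=0.021$ and $b=0.74$ from their study of 769 participants.

Table 1: Entry and lasting values, calculated from the definitions.

| Alternative | Payoffs | $V$ | Mean | $U$ |
|---|---|---|---|---|
| Alt. 2 (old) | Uniform on [62, 68] | 64.98 | 65 | 65.03 |
| Alt. 1 (old) and Alt. $N$ | Uniform on [0, 130] | 56.6 | 65 | 79.0 |

Because $56.6<64.98<79.0$, their novel alternative would be a fad in this population model, with early growth of about 34% per period. Because $56.6<62$, Theorem 2 also applies. In a settled market, Alt. $N$ booms while its identical older twin stays obscure.

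Shifting the entrant's payoffs to give any mean from 52 to 73 still produces a fad. The same mechanism thus spreads some worse alternatives and discards some better ones, the two outcomes that Abrahamson (1991) asked diffusion theory to explain. With other payoff distributions, an inferior fad can briefly take nearly the whole market (see the last section of the Supplemental Material).

## THE POPULATION MODEL – A STREAM OF ENTRANTS

A single fad passes. I now ask whether a succession of fads can displace an incumbent for good.

### Model [METHODS]

Alt. 1 pays $v$ with certainty and starts with the whole market. In every period, $m$ alternatives enter. They have a common bounded payoff distribution, with entry value $U$ and lasting value $V$.

To keep total attention bounded, the baseline is now given only once. An entrant has weight $\varepsilon$ in its first period, where $0<m\varepsilon\le1$. Every other alternative has weight $w_k=x_k$. First impressions, updating and choice are as before.

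### Main Formal Result [RESULTS]

**Theorem 5:**

*(a) If $U>v$, there is an $m_0$, independent of $\varepsilon$, such that $x_1(t)\to0$ exponentially fast whenever $m\ge m_0$.*

*(b) If $U<v$, there is a $C$, independent of $m$ and $\varepsilon$, such that $x_1(t)\ge1-Cm\varepsilon$ for all $t$ whenever $m\varepsilon$ is sufficiently small.*

*(c) If $V<v$ and entry stops after finitely many periods, then $x_1(t)\to1$.*

### Discussion

Suppose that the entrants' mean payoff is below $v$ and their entry value is above it. The incumbent then defeats any finite number of them, by (c). Yet a fast enough stream eliminates it, by (a), and the population's average payoff falls permanently to the entrants' mean. This happens however small the attention given to each launch.

## GENERAL DISCUSSION AND CONCLUSION

In this model, the conjecture that information sampling generates short-lived trends is correct, and the conditions can be computed from the payoff distributions. Tastes and qualities are constant throughout, and all people follow the same rules.

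Two predictions follow. First, a mean-preserving spread of payoffs raises $U$ and lowers $V$. Among entrants of equal mean quality, noisier ones should therefore spread faster and survive less often. This agrees in direction with the evidence of Berger and Le Mens (2009) on adoption speed and abandonment. Second, a past fad can boom again under a new name, provided that the new name leads people to form fresh impressions.

The analysis has limits. It does not cover finite populations, imitation that is more than proportional, or the boundary $U_N=V^*$. Without the condition of Theorem 2, I prove that a fad collapses but do not bound the time this takes. The peak share and the smallest entry rate that suffices in Theorem 5(a) remain to be determined.

## SUPPLEMENTAL MATERIAL: PRELIMINARY LEMMAS

The proofs use three existing ideas. The stationary law of a single logistic learner, and hence the role of $V_k$, goes back to Denrell (2005, 2007). The contraction argument is of the kind developed by Norman (1968). The entropy argument draws on alternating minimization (Blahut, 1972) and on Lyapunov functions for nonlinear Markov processes (Budhiraja, Dupuis, Fischer, & Ramanan, 2015). The difficulty here is that estimates of rare alternatives take order $1/\varepsilon$ periods to adjust, while the bounds must not depend on $\varepsilon$.

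Positive constants $c,C,B$ may change from line to line. They never depend on $\varepsilon$, $\tau$, $t$ or the initial state. For functions, $\|\cdot\|$ is the supremum norm. Let $\pi_k$ be the law of $Y_k$, which is invariant under an update of Alt. $k$. Define

$$\Theta_t=\sum_k w_k(t)e^{sV_k},\qquad A_k(t)=E\,e^{sQ_k(t)},\qquad r_k(t)=E\big[e^{sQ_k(t)}/Z_t\big].$$

Then $x_k(t+1)=r_k(t)w_k(t)$. Both $Z_t$ and $\Theta_t$ are bounded above and away from zero. Hence $\kappa\le r_k(t)\le1/\kappa$ for a constant $\kappa\in(0,1)$.

Lemmas 6 and 7 concern a fixed finite menu with weights $\varepsilon+g(x_k)$, where $g$ is as in Proposition 4 and $0\le\varepsilon\le1$. The starting state is arbitrary, provided that its weights are positive. When Alt. $N$ enters, the lemmas are applied once before $\tau$ and once from $\tau$ on.

**Lemma 6:** $\sum_t\|x(t+1)-x(t)\|_2^2\le C$.

**Proof:** *Shadow estimates.* Give each person a second vector $\tilde Q$, initially drawn from $\prod_k\pi_k$ independently of $Q$. Update it with her actual choices $J_t$ and payoffs. The difference $D_k=Q_k-\tilde Q_k$ is multiplied by $1-b$ whenever she chooses $k$. On every path, therefore,

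$$\sum_t|D_{J_t}(t)|\le \frac1b\sum_k|D_k(1)|. \tag{1}$$

Write $p_w(q)$ for the vector of choice probabilities at weights $w$ and estimates $q$, and $Z_w(q)$ for its denominator. Let $H(\cdot\|\cdot)$ denote relative entropy. If $p=p_w(Q)$, then $p_w(\tilde Q)$ is proportional to $(p_ke^{-sD_k})_k$. Using $\log z\le z-1$,

$$H\big(p\,\|\,p_w(\tilde Q)\big)=\sum_kp_ksD_k+\log\sum_kp_ke^{-sD_k}\le C\sum_kp_k|D_k|.$$

Let $d_t$ be the expected relative entropy of the conditional law of $J_t$ given $\tilde Q(t)$, with respect to $p_{w(t)}(\tilde Q(t))$. By convexity, $d_t\le C\,E|D_{J_t}(t)|$. Thus (1) gives $\sum_td_t\le C$.

*Entropy balance.* Define the finite measures

$$\sigma(dq)=\prod_je^{-sq_j}\pi_j(dq_j),\qquad \rho(k,dq)=e^{sq_k}\sigma(dq).$$

Under $\rho(k,\cdot)$, coordinate $k$ has law $\pi_k$ and is independent of the others. So $\rho$ is invariant under the step that keeps $k$ and updates $q_k$.

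Let $H_t$ be the relative entropy of the law of $(J_t,\tilde Q(t))$ with respect to $\rho$. By the data-processing inequality, the relative entropy of the law of $(J_t,\tilde Q(t+1))$ is at most $H_t$.

Let $\nu$ be any law of $(k,q)$, with marginals $y$ and $\mu$. The chain rule gives

$$H(\nu\|\rho)-\sum_ky_k\log w_k=H(\mu\|Z_w\sigma)+\int H\big(\nu(\cdot|q)\,\|\,p_w(q)\big)\,\mu(dq).$$

Apply this with $w=w(t+1)$ to the pairs $(J_t,\tilde Q(t+1))$ and $(J_{t+1},\tilde Q(t+1))$. They have the same $\mu$. The last term is nonnegative for the first pair and equals $d_{t+1}$ for the second. Subtracting,

$$H_{t+1}-H_t\le d_{t+1}+\sum_k\big(x_k(t+2)-x_k(t+1)\big)\log w_k(t+1).$$

Let $\Psi(x)=\sum_k\int_0^{x_k}\log(\varepsilon+g(z))\,dz$. This function is bounded uniformly in $\varepsilon$, and each summand has second derivative at least $g'(1)/2$. So $F_t=H_t-\Psi(x(t+1))$ satisfies

$$F_{t+1}-F_t\le d_{t+1}-\tfrac14g'(1)\,\|x(t+2)-x(t+1)\|_2^2 .$$

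We have $H_1\le C$, because the initial law has a bounded density with respect to $\rho$. We have $H_t\ge-C$, because $\rho$ has finite mass. Summing over $t$ proves the lemma. *QED.*

**Lemma 7:** *For each $\eta>0$ there are $B$ and $\delta>0$ such that, outside at most $B$ exceptional periods:*

*(a) $|x_k(t)-w_k(t)e^{sV_k}/\Theta_t|\le\eta$ for every $k$;*

*(b) $|E[1/Z_t]-1/\Theta_t|\le\eta$;*

*(c) for every $k$ with $w_k(t)\le\delta$ and every bounded measurable $\varphi$,*

$$\big|E[\varphi(Q_k(t))/Z_t]-E[\varphi(Q_k(t))]/\Theta_t\big|\le\eta\|\varphi\|.$$

**Proof:** *Constant weights.* The weights lie in the compact set $\mathcal W=\{w:0\le w_k\le2,\ \sum_k w_k\ge g(1)\}$. Fix $w\in\mathcal W$ and consider only the coordinates with $w_k>0$. Let $T$ be the transition operator of the estimates under these weights.

Since $Z_w\sigma=\sum_kw_k\rho(k,\cdot)$, the probability measure $\mu_w$ proportional to $Z_w\sigma$ is invariant under $T$. Write $\Theta=\sum_kw_ke^{sV_k}$. Using $\int e^{-sq}\pi_k(dq)=e^{-sV_k}$, we obtain

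$$\mu_w(1/Z_w)=1/\Theta,\qquad \mu_w(p_k)=w_ke^{sV_k}/\Theta. \tag{2}$$

I claim that $T^j\varphi\to\mu_w(\varphi)$ uniformly for every Lipschitz $\varphi$. Couple two people who start at $q$ and $q'$ so that they share choices and payoffs for as long as possible. When their estimates differ by $D$, they separate in the next period with probability at most

$$\sum_kp_k|e^{-sD_k}-1|\le C\sum_kp_k|D_k|.$$

By (1), they ever separate with probability at most $C\|q-q'\|_1$. The functions $T^j\varphi$ therefore have a common Lipschitz constant.

Now fix $i\ge1$. With a probability $\gamma_i>0$ that does not depend on their starting points, both people choose each alternative $i$ times in a prescribed order. Give them the same payoffs, and let $n_i$ be the length of this sequence. The oscillation (supremum minus infimum) then satisfies

$$\operatorname{osc}(T^{j+n_i}\varphi)\le(1-\gamma_i)\operatorname{osc}(T^j\varphi)+\gamma_iC(1-b)^i .$$

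The oscillation is nonincreasing in $j$, so its limit is at most $C(1-b)^i$ for every $i$. The limit is thus zero, and invariance of $\mu_w$ gives the claim.

*Slowly changing weights.* Fix $\eta'>0$. For each $w\in\mathcal W$, choose $L(w)$ so that $T^{L(w)}$ brings $1/Z_w$ and each $p_k$ within $\eta'$ of the values in (2). The quantities $p_w$, $1/Z_w$ and $\Theta$ are Lipschitz in $w$, uniformly in $q$. Hence there is a radius $a(w)>0$ with the following property. If $w(t-L(w)),\dots,w(t)$ all lie within $2a(w)$ of $w$, then for every $L$ with $L(w)\le L<t$,

$$\big|E[1/Z_t\mid Q(t-L)]-1/\Theta_t\big|\le2\eta',\qquad \big|x_k(t+1)-w_k(t)e^{sV_k}/\Theta_t\big|\le2\eta'. \tag{3}$$

Cover $\mathcal W$ by finitely many balls with centers $w$ and radii $a(w)$. Let $L$ be the largest of their $L(w)$, and $a$ the smallest radius. By Lemma 6, all but boundedly many periods satisfy $t>L$ and

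$$\sum_{j=t-L}^{t}\|x(j+1)-x(j)\|_2\le\min(a,\eta').$$

Because $g$ is 1-Lipschitz, (3) holds in these periods. For small $\eta'$, this gives (a) and (b).

For (c), note that $w_k(j+1)\ge g(1)\kappa\,w_k(j)$. If $w_k(t)\le\delta$, a person therefore chose $k$ in the last $L$ periods with probability at most $C_L\delta$. Replacing $Q_k(t)$ by $Q_k(t-L)$ and using (3) bounds the difference in (c) by $(2\eta'+C_L\delta)\|\varphi\|$, after enlarging $C_L$. Take $\delta$ small. *QED.*

From here on, $g(x)=x$ unless stated otherwise.

**Corollary 8:** *For a fixed menu and $0<\varepsilon\le1$, the shares converge. Let $\bar V=\max_kV_k$. An alternative with $V_k<\bar V$ has limiting share at most $\varepsilon/(e^{s(\bar V-V_k)}-1)$. The other alternatives divide the remainder equally.*

**Proof:** By Lemma 7(a), every limit point satisfies $x_k\Theta=(\varepsilon+x_k)e^{sV_k}$ for some $\Theta$. Thus $\Theta>e^{s\bar V}$ and $x_k=\varepsilon/(\Theta e^{-sV_k}-1)$. The sum of these expressions is strictly decreasing in $\Theta$, so the limit point is unique. *QED.*

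**Lemma 9:** *For each $\eta>0$ there is a $\delta>0$ such that, for small $\varepsilon$:*

*(a) if $w_N\le\delta$ throughout $[\tau,t]$, then $A_N(t)\le e^{sU_N}+\eta$;*

*(b) if $k$ is old, $t\ge1+\varepsilon^{-2}$, and $w_k\le\delta$ throughout $[t-\varepsilon^{-2},t]$, then $|A_k(t)-e^{sV_k}|\le\eta$.*

**Proof:** Define

$$\mathcal L_k\varphi(q)=e^{sq}\big(E\varphi((1-b)q+bX_k)-\varphi(q)\big).$$

In period $j$, the expectation $E\varphi(Q_k)$ changes by exactly $w_k(j)E[\mathcal L_k\varphi(Q_k(j))/Z_j]$. Put $h_j=w_k(j)/\Theta_j$ and apply Lemma 7(c) with accuracy $\eta'$. While $w_k(j)\le\delta$,

$$E\varphi(Q_k(j+1))-E\varphi(Q_k(j))=h_jE\mathcal L_k\varphi(Q_k(j))+O(\eta'h_j\|\varphi\|), \tag{4}$$

except in at most $B(\eta')$ periods. In those periods the error is $O(\delta\|\varphi\|)$.

(a) Take $\varphi(q)=e^{sq}$ and write $\Lambda=e^{sQ_N(j)}$. Jensen's inequality gives $Ee^{sbX_N}\le e^{sbU_N}$ and

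$$E\Lambda^{2-b}\le(E\Lambda^2)^{1-b/2}\le E[\Lambda^2]\,A_N(j)^{-b}.$$

Therefore

$$E\mathcal L_N\varphi=E[e^{sbX_N}]\,E\Lambda^{2-b}-E\Lambda^2\le E[\Lambda^2]\Big(\big(e^{sU_N}/A_N(j)\big)^b-1\Big).$$

Choose $\eta'$ small. By (4), $A_N$ then falls in every nonexceptional period in which it exceeds $e^{sU_N}+\eta/2$. It starts at $e^{sU_N}$ and moves by at most $C\delta$ per period. So it never exceeds $e^{sU_N}+\eta/2+C(B(\eta')+1)\delta$. Now choose $\delta$ small.

(b) The Markov semigroup $S_u=\exp(u\mathcal L_k)$ has an invariant law proportional to $e^{-sq}\pi_k(dq)$. Under that law, $\lambda(q)=e^{sq}$ has mean $e^{sV_k}$.

For small $c$, the operator $S_u$ is a Poisson mixture of powers of $I+c\mathcal L_k$. This is the chain that updates with probability $ce^{sq}$ and otherwise stays put. The coupling in Lemma 7 applies to it, since two copies separate with probability at most $C\cdot ce^{sq}|D|$ per step. Thus there is a $u_0$ with $\|S_u\lambda-e^{sV_k}\|\le\eta/2$ for all $u\ge u_0$.

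We have $c\varepsilon\le h_j\le C\delta$. For small $\varepsilon$ and $\delta$, there is therefore a $t'\ge t-\varepsilon^{-2}$ with $u=\sum_{j=t'}^{t-1}h_j\in[u_0,u_0+1]$.

Apply (4) in period $j$ to $\varphi=S_{h_{j+1}+\dots+h_{t-1}}\lambda$, whose norm is at most $\|\lambda\|$. Since $S_h=I+h\mathcal L_k+O(h^2)$, summing over $j$ gives

$$|A_k(t)-E\,S_u\lambda(Q_k(t'))|\le C(\eta'+\delta)(u_0+1)+CB(\eta')\delta .$$

Choose $\eta'$, and then $\delta$, to make the right side at most $\eta/2$. *QED.*

## SUPPLEMENTAL MATERIAL: PROOFS OF THE MAIN RESULTS

The weights obey $w_k(t+1)=\varepsilon+r_k(t)w_k(t)$. Suppose that $r_k(t)\le\bar r<1$ in all but $B$ of the periods $\tau\le t<t_1$. Expanding the recursion gives

$$w_k(t)\le(\kappa\bar r)^{-B}\Big(w_k(\tau)+\frac{\varepsilon}{1-\bar r}\Big)\qquad\text{for }\tau\le t\le t_1. \tag{5}$$

### Proof of Theorem 1

The statements about limits follow from Corollary 8. In case (c) we have $U_N>V_N\ge V^*$. It remains to prove take-off when $U_N>V^*$, and part (a).

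*Take-off.* Fix $r$ with $1<r<e^{s(U_N-V^*)}$. Let $u(t)=\sum_{j=\tau}^tw_N(j)$, and let $t_1$ be the first period with $u(t_1)>\delta_1$, where $\delta_1$ is chosen below. This period exists because $w_N\ge\varepsilon$.

For $t<t_1$, at most a fraction $\delta_1$ of people have tried Alt. $N$ before period $t$. Hence

$$A_N(t)\ge e^{sU_N}-C\delta_1,\qquad \Theta_t\le(1+K\varepsilon)e^{sV^*}+C\delta_1 .$$

Apply Lemma 7(c) with a small $\eta$, and then fix $\delta_1$ small. For small $\varepsilon$, we get $r_N(t)\ge r$ in all but $B$ of these periods. With $c_1=(\kappa/r)^B$,

$$w_N(t_1)\ge c_1r^{t_1-j}w_N(j)\qquad\text{for }\tau\le j\le t_1 .$$

Taking $j=\tau$ gives $2\ge c_1r^{t_1-\tau}\varepsilon$, so $t_1-\tau\le C\log(1/\varepsilon)$. Summing the resulting bounds on $w_N(j)$ gives

$$\delta_1<u(t_1)\le \frac{w_N(t_1)}{c_1(1-1/r)} .$$

For small $\varepsilon$, it follows that $x_N(t_1)\ge\frac12c_1(1-1/r)\delta_1$. This bound does not depend on $\varepsilon$ or $\tau$.

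*Flop.* Let $R$ consist of Alt. $N$ and the followers. Choose $v'<V^*$ above $U_N$ and above every follower's lasting value. Let $t_1\le\infty$ be the first period from $\tau$ on in which some member of $R$ has weight above a small constant $\delta_1$.

The market is settled, so Lemma 9 applies for $\tau\le t<t_1$. It gives $A_k(t)\le e^{sv'}$ for all $k\in R$. In the same periods, $\Theta_t\ge(1-K\delta_1)e^{sV^*}$. By Lemma 7(c), each $k\in R$ has $r_k(t)\le\bar r<1$ in all but boundedly many of these periods.

Since $w_k(\tau)\le C\varepsilon$, (5) gives $w_k\le C\varepsilon$ up to and including $t_1$. For small $\varepsilon$ this forces $t_1=\infty$. *QED.*

### Proof of Theorem 2

Let $y(t)$ be the leaders' total share and $\ell$ their lowest possible payoff. Then $V_N<\ell\le V^*$. Let $t_1\le\infty$ be the first period from $\tau$ on in which a follower has weight above a small constant $\delta_1\le1/(4K)$.

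*Step 1: The entrant and the leaders are seldom both popular.* In nonexceptional periods, Lemma 7(a) gives

$$x_N\,|1-e^{sV_N}/\Theta_t|\le C(\eta+\varepsilon),\qquad y\,|1-e^{sV^*}/\Theta_t|\le C(\eta+\varepsilon).$$

Since $V_N\ne V^*$, one of the two absolute values is at least $c$. Hence, for any $\zeta>0$ and small $\varepsilon$, only boundedly many periods have both $x_N\ge\zeta$ and $y\ge\zeta$.

*Step 2: The leaders recover quickly.* If $t<t_1$ and $y(t)<\zeta_0$, then

$$\Theta_t\le e^{sV_N}+C(\zeta_0+\delta_1+\varepsilon).$$

In every period, $y(t+1)\ge y(t)e^{s\ell}E[1/Z_t]$. Choose $\zeta_0\le\kappa/2$ and $\delta_1$ small. By Lemma 7(b), there is an $r>1$ such that $y(t+1)\ge r\,y(t)$ in all but boundedly many of the periods before $t_1$ with $y(t)<\zeta_0$.

We have $y(\tau)\ge1-C\varepsilon$, and always $y(t+1)\ge\kappa y(t)$. Each spell with $y<\zeta_0$ therefore starts at a level of at least $\kappa\zeta_0$. Its length before $t_1$ is thus bounded.

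In the period just before such a spell, $\zeta_0\le y\le1/2$, and so $x_N\ge1/4$. By Step 1, the number of spells is bounded. Applying Step 1 again with $\zeta=\min(\delta,\zeta_0)$ shows that $x_N\ge\delta$ in at most $C(\delta)$ periods before $t_1$.

*Step 3: The followers stay rare.* Apply the last conclusion with $\delta=\delta_1$. In all but boundedly many periods before $t_1$,

$$\Theta_t\ge(1-(K+1)\delta_1)e^{sV^*}.$$

For small $\delta_1$, Lemmas 9(b) and 7(c) then give $r_k(t)\le\bar r<1$ for every follower, again with boundedly many exceptions. By (5), $w_k\le C\varepsilon$ up to and including $t_1$. Thus $t_1=\infty$ for small $\varepsilon$, which proves both parts. *QED.*

### Proof of Proposition 4

The rest points form a compact set that contains the vertices of the simplex, so $\theta$ is well defined.

Suppose that $\eta$, $\varepsilon$ and $w_N(t)$ are small. By Lemma 7(a) and compactness, the old shares are then close to a rest point in every nonexceptional period. Thus $\Theta_t$ exceeds $e^{s\theta}$ by at most an arbitrarily small amount. Moreover,

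$$w_N(t+1)\ge g(r_N(t)w_N(t)),\qquad g(1)z\le g(z)\le z,\qquad \lim_{z\to0}g(z)/z=1.$$

The take-off argument of Theorem 1 therefore applies with any $r$ between $1$ and $e^{s(U_N-\theta)}$.

For the collapse, let $y$ be a limit point of the shares. By Lemma 7(a), $y_k\Theta=(\varepsilon+g(y_k))e^{sV_k}$ for some $\Theta$, so every $y_k$ is positive. Let $z$ be a rest point that attains $\theta$. Some old $k$ has $y_k\le z_k$. Since $g(x)/x$ is nonincreasing,

$$\Theta\ge e^{sV_k}g(z_k)/z_k=e^{s\theta}.$$

Hence $y_Ne^{s\theta}\le(\varepsilon+y_N)e^{sV_N}$, which gives $y_N\le\varepsilon/(e^{s(\theta-V_N)}-1)$. *QED.*

### Proof of Theorem 5

Total weight lies in $[1,2]$. So $Z_t$ is bounded above and away from zero, whatever the number of alternatives. Write $c_t=E[1/Z_t]$. Then $x_1(t+1)=e^{sv}c_tx_1(t)$.

(a) Fix $v'\in(v,U)$. Consider an entrant $k$ whose weights up to period $t$ sum to at most $\delta\le1/2$. Compare a person with a copy who faces the same weights, except that $w_k$ is always zero. The copy's denominator $Z_t^0$ is independent of the first impression of $k$.

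Conditional on not choosing $k$, the person has the same choice probabilities as the copy. They can therefore be coupled to agree until she first chooses $k$. That happens before period $t$ with probability at most $\delta$. Otherwise $Q_k(t)$ is still her first impression, and $|1/Z_t-1/Z_t^0|\le C\delta$. Thus

$$c_t=E[1/Z_t^0]+O(\delta),\qquad r_k(t)=e^{sU}E[1/Z_t^0]+O(\delta).$$

Fix $\delta$, independently of $m$ and $\varepsilon$, so that $r_k(t)\ge e^{sv'}c_t$. The ratio $w_k/x_1$ then grows by a factor of at least $e^{s(v'-v)}$ in each such period.

Let $m\ge4/\delta$. All weights in periods $1,\dots,2T$ sum to at most $4T$. Among the $mT$ entrants of the first $T$ periods, some entrant $k$ therefore has weights that sum to at most $4/m\le\delta$ through period $2T$. Its ratio $w_k/x_1$ starts at $\varepsilon$ or more and grows for at least $T$ periods. Since $w_k(2T)\le1$,

$$x_1(2T)\le\varepsilon^{-1}e^{-s(v'-v)T}.$$

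Odd periods are covered by $x_1(t+1)\le Cx_1(t)$.

(b) Let $W(t)$ be the entrants' total weight. While $W\le\delta$, every person has $1/Z_t=e^{-sv}+O(\delta)$. So (4) holds for each entrant with $h_j=e^{-sv}w_k(j)$, with $\eta'=O(\delta)$, and with no exceptional periods.

The proof of Lemma 9(a) then gives $A_k\le e^{sU}+\eta$ for small $\delta$. Taking $\eta$ and $\delta$ small yields $r_k\le\bar r<1$, and hence $W(t+1)\le\bar rW(t)+m\varepsilon$. If $m\varepsilon\le(1-\bar r)\delta$, induction gives

$$1-x_1(t)\le W(t)\le \frac{m\varepsilon}{1-\bar r}\qquad\text{for all }t.$$

(c) Once entry stops, the menu is finite and all shares are positive. Lemmas 6 and 7 apply with $\varepsilon=0$. The calculation in Step 1 above, with the entrants pooled, gives $\min(x_1,1-x_1)\to0$. The increments of $x_1$ also tend to zero, so $x_1$ tends to $0$ or to $1$.

If it tended to $0$, Lemma 7(b) would give $x_1(t+1)/x_1(t)\to e^{s(v-V)}>1$. This is impossible for a positive sequence that tends to zero. *QED.*

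### An Inferior Fad That Takes Nearly the Whole Market

In the single-entrant model, let $b=1$ and let the only old alternative pay $0$. Let Alt. $N$ pay $-1/\alpha$ with probability $\alpha$, and $1$ otherwise. Its mean is $-\alpha$, so $V_N<0$ and Theorem 2 applies in a settled market.

Fix $\eta\in(0,1)$. There is an $r>1$, independent of $\alpha$, with the following property for small $\varepsilon$. Whenever $x_N\le1-\eta$, a person with estimate $1$ chooses Alt. $N$ with probability at least $r^2(x_N+\varepsilon)$. The fraction of people who hold the low estimate in period $t$ is at most $\alpha(1+\sum_{j\le t}x_N(j))$.

Choose $\alpha$ with $\alpha(1+r/(r-1))\le1-1/r$. By induction, as long as $x_N\le1-\eta$,

$$\sum_{j\le t}x_N(j)\le \frac r{r-1}\qquad\text{and}\qquad x_N(t+1)\ge r\,(x_N(t)+\varepsilon).$$

The entrant's share therefore exceeds $1-\eta$ in some period, although its limit is at most $C\varepsilon$.
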